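# Nested Branch-and-Refine for Mixed-Integer Global Optimization of Elementary Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Leyffer, Sartenaer, and Wanufelle showed that branch-and-refine solves a bounded nonconvex mixed-integer nonlinear program to accuracy $\epsilon$ in finitely many iterations. That number can grow like a power of $1/\epsilon$. We give a deterministic nested variant for problems built from arithmetic operations and $r$ occurrences of $\sin$, $\cos$, $\exp$, and $\ln$. On every such problem it uses $O((\log\log(1/\epsilon))^r)$ nodes. It either proves infeasibility or returns a point whose value is at most $\epsilon$ above the optimum and that satisfies the nonlinear equations within $\epsilon$ and all other constraints exactly. No constraint qualification, nondegeneracy, or isolated minimizer is required. When the number of variables, operations, and constraints is fixed, and so are the ranges of the integer variables and trigonometric arguments, the bit complexity is nearly linear in the input length and $\log(1/\epsilon)$. The constants grow rapidly with the size of the problem.

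**Keywords:** Mixed-integer nonlinear programming, global optimization, branch-and-refine, cluster problem, Pfaffian functions.

**AMS-MSC 2020:** 90C11, 90C26, 90C57, 90C60

## 1 Introduction

We study the cost of solving the following mixed-integer nonlinear program to high accuracy:

$$
\left\{\begin{array}{ll}\underset{x,y}{\text{minimize}} & g_0(x,y)\\ \text{subject to} & g_i(x,y)=0,\quad i=1,\dots,m,\\ & x\in X,\quad y\in Y\cap\mathbb Z^{n'},\quad (x,y)\in P.\end{array}\right.\tag{P}
$$

Here $X$ and $Y$ are bounded rational boxes and $P$ is a rational polyhedron. Nonlinear inequalities can be included through bounded slack variables. We write $g^*$ for the optimal value, with $g^*=\infty$ if (P) is infeasible.

Leyffer et al. (2008, Theorem 4.1) show that their branch-and-refine method reaches accuracy $\epsilon$ in finitely many iterations. They state (P) for twice continuously differentiable functions and construct envelopes for squares, products, sines, and cosines. We work with the following class, which contains these four functions.

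**Assumption A.** The $g_i$ are given by a computational graph that uses rational constants, addition, multiplication, reciprocals, $\sin$, $\cos$, $\exp$, and $\ln$. Rational bounds, valid on $X\times Y$, are given for all intermediate variables. These bounds exclude zero for arguments of reciprocals, and they are positive for arguments of logarithms and results of exponentials.

Such bounds exist whenever all operations are defined on $X\times Y$. For the four functions above, interval propagation supplies them.

For $0<\epsilon<1$, an *$\epsilon$-solution* is a rational point that satisfies the bounds, integrality, and linear constraints exactly, and for which

$$|g_i(x,y)|\le\epsilon\quad(i=1,\dots,m),\qquad g_0(x,y)\le g^*+\epsilon .$$

We use four parameters, and $\log$ has base 2.

- $N$ is the total number of variables, operations, and constraints.
- $r$ is the number of operations $\sin,\cos,\exp,\ln$.
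- $B$ is the input length plus $\lceil\log(1/\epsilon)\rceil$.
- $K=|Y\cap\mathbb Z^{n'}|\prod_j(1+\ell_j)$, where the $\ell_j$ are the lengths of the given ranges of the trigonometric arguments.

Our main result, Theorem 4.3, is that under Assumption A one can find an $\epsilon$-solution or prove infeasibility with

$$C(N)\,K\,(\log B)^r\ \text{ nodes}\qquad\text{and}\qquad C(N)\,K\,B\,(\log B)^{r+c}\ \text{ bit operations},$$

where $c$ is an absolute constant. The factor $C(N)$ does not depend on the coefficients or on any condition number.

### 1.1 Known Convergence Results

Rates for spatial branch-and-bound have been studied as the *cluster problem* (Du and Kearfott, 1994; Wechsung et al., 2014; Kannan and Barton, 2017). With second-order relaxations and growth conditions at isolated minimizers, boundedly many boxes survive at each scale. This leads to $O(\log(1/\epsilon))$ nodes. Without such conditions, the bounds are powers of $1/\epsilon$. The same is true for adaptively refined mixed-integer linear relaxations (Burlacu et al., 2020) and for the linear programs of Bienstock and Muñoz (2018), which have polynomial size at bounded treewidth. Gao et al. (2012) decide bounded formulas with transcendental functions under a tolerance like ours.

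For polynomial data in fixed dimension, real algebraic methods do much better: Renegar (1992) obtains an arithmetic cost proportional to $\log\log(1/\epsilon)$. We therefore claim nothing new for $r=0$, or for models whose trigonometric terms can be removed by substitution. In general one can replace the transcendental functions by polynomial approximations of degree $O(B)$. The standard bounds then give time $B^{O(N)}$ for fixed $N$ and $K$. Our result lowers this to $B^{1+o(1)}$. Doubly logarithmic bounds are also known for special classes of univariate functions (Ye, 1994) and for very sparse generalized polynomials (Pébay et al., 2011). We know of no earlier bound for the whole class in Assumption A in which the exponent of $B$ is independent of the size of the problem.

Several ingredients are borrowed. Removing one transcendental equation and studying the remaining curve is the induction of Khovanskii (1991), which Bates and Sottile (2011) turned into a continuation method. Searching over scales before taking Newton steps follows Renegar and Ye. Our treatment of degeneracy combines an estimate of near-critical values, in the spirit of Yomdin (1983), with a grid argument of Koiran (1995). The new step is to remove a transcendental equation with only $O(\log B)$ recursive calls, whatever the conditioning of the problem.

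### 1.2 A Limit of Branching on Boxes

The original algorithm cannot attain such a bound, so the method has to change.

**Example 1.1** *Minimize $\sum_{i=1}^n(\sin x_i-\sin x_i')$ subject to $x=x'$ and $x,x'\in[1,2]^n$. The algorithm of Leyffer et al. (2008) needs at least $(10\epsilon)^{-n/2}$ nodes, for any number of breakpoints and any choice of branching variables and points.*

To see this, consider a node that contains feasible points. Let the ranges of $x_i$ and $x_i'$ intersect in an interval of length $d_i$, and set both variables to its midpoint. The LP relaxation allows the exact value for $\sin x_i'$. For $\sin x_i$ it allows the value of the chord between the two extreme breakpoints. Since $\sin>0.84$ on $[1,2]$, the LP value is at most $-\sum_i d_i^2/10$.

All feasible points have value zero, so the node can be fathomed only if every $d_i\le\sqrt{10\epsilon}$. The fathomed nodes must cover the feasible set, and comparing volumes gives the claim.

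Section 2 reduces (P) to finding the regular roots of square systems. Section 3 constructs linear envelopes along curves through these roots. Section 4 presents the algorithm and proves the main theorem. The Appendix contains the proofs of four auxiliary lemmas.

## 2 Decomposition into Elementary Systems

In this section we replace (P) by systems of equations whose Jacobians are rational functions.

### 2.1 Elementary Systems and Root Lists

Let $\mathcal R$ be the ring of functions $p(w)/\prod_{i=1}^d(1+w_i^2)^e$ on $\mathbb R^d$, where $p$ is a polynomial with rational coefficients and $e\ge0$ is an integer. An *elementary system of order $r$* is a map $G:\mathbb R^d\to\mathbb R^d$ with components

$$G_j=R_j-\varphi_j(w_j)\quad(j\le r),\qquad G_j=R_j\quad(j>r),$$

where $R_j\in\mathcal R$ and $\varphi_j(t)$ is $\arctan t$ or $\ln(1+t^2)$. All partial derivatives of $G$ lie in $\mathcal R$.

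The *format* of $G$ consists of $d$ and a bound on the degrees of the numerators and on the exponents $e$. The *height* is the largest absolute value of a numerator or denominator of a coefficient.

Throughout, $E\ge4$ is a power of two and $|\cdot|$ is the Euclidean norm. A *constant*, including one hidden in $O(\cdot)$, depends only on the format (or on $N$) and can be computed from it. A bounded number of ring operations and differentiations keeps the format bounded and takes height $E$ to height $E^{O(1)}$. The resulting functions are bounded by $E^{O(1)}$ on balls of radius $E^{O(1)}$. When several powers of $E$ are chosen in succession, each exponent is fixed after the preceding ones.

A computation is *fast* if it takes $O(\log E\,(\log\log E)^c)$ bit operations, with $c$ absolute. Arithmetic and evaluation of elementary functions are fast when arguments and results have $O(\log E)$ bits (Brent, 1976). So is approximating all roots of a univariate polynomial of bounded degree and height $E^{O(1)}$ to within $E^{-O(1)}$ (Pan, 2002).

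We use the following case of Khovanskii's theorem (Khovanskii, 1991; see also Gabrielov and Vorobjov, 2004). Consider a bounded number of real polynomials of bounded degree in the quantities

$$w_i,\quad (1+w_i^2)^{-1},\quad \arctan w_i,\quad \ln(1+w_i^2)\qquad(i=1,\dots,d).$$

*Their common zero set in $\mathbb R^d$ has at most a constant number $\nu$ of connected components, whatever the coefficients.* Squared slack variables extend this to weak inequalities. In particular, $G=b$ has at most $\nu$ nonsingular solutions for every $b$.

**Lemma 2.1** *There is a constant $c_1\ge1$ with the following property. Let $G$ have height at most $E$, let $b\in\mathbb R^d$, and suppose that*

$$|v|\le2E,\qquad|\det G'(v)|\ge\frac1{2E},\qquad|G(v)-b|\le E^{-2c_1}.$$

*Then $G=b$ has exactly one solution within $E^{-c_1}$ of $v$. It is nonsingular and lies within $E^{c_1}|G(v)-b|$ of $v$.*

The next lemma removes degeneracy with a constant number of small shifts.

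**Lemma 2.2** *There are positive integer constants $M$ and $c_2$ with the following property. Let $G$ have height at most $E$. Call $b$ safe for $(G,E)$ if*

$$|w|\le E,\quad |G(w)-b|\le E^{-c_2}\quad\Longrightarrow\quad|\det G'(w)|>E^{-c_2}.$$

*Then at least two thirds of the points of $\mathcal B(E)=\{j/(ME):j=1,\dots,M\}^d$ are safe.*

We never test whether a shift is safe. We simply try all of them.

A root $w$ of $G$ is *$E$-regular* if $|w|\le E$ and $|\det G'(w)|\ge1/E$. An *$E$-list* for $G$ is a set of rational points with $O(\log E)$ bits each, matched one-to-one with a set of nonsingular roots. Each point must lie within $1/E$ of its root, and every $E$-regular root must be matched. A list has at most $\nu$ points.

**Lemma 2.3** *There is a constant $c_3$ with the following property. Let $G$ have height at most $E$. Let $S$ be a set of $O(1)$ rational points with $O(\log E)$ bits that contains a point within $E^{-c_3}$ of each $E$-regular root. Then an $E$-list can be extracted from $S$ by a fast computation.*

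**Lemma 2.4** *For a system of order zero and height at most $E$, an $E$-list can be found by a fast computation.*

### 2.2 Reformulation of the Problem

For integral $y$, let $X_y=\{x\in X:(x,y)\in P\}$. If a vector $w$ includes $x$ among its components, let $\hat x(w)$ be the Euclidean projection of $x$ onto $X_y$. It can be found with a bounded number of arithmetic operations by enumerating active sets.

**Proposition 2.5** *Let Assumption A hold, and let $E=2^B$. With $O(K)$ fast computations one can construct $O(K)$ elementary systems of order $r$, bounded format, and height at most $\bar E=E^{O(1)}$, each labeled by an integral $y\in Y$ with $X_y\ne\emptyset$. If (P) is feasible, then for one of these systems every $\bar E$-list contains a point $v$ with*

$$|g_i(\hat x(v),y)|\le\epsilon/4\quad(i\ge1),\qquad g_0(\hat x(v),y)\le g^*+\epsilon/2.\tag{2.1}$$

**Proof.** *Lifting.* Branch on $y$ until it is fixed, and discard values with $X_y=\emptyset$. For each trigonometric argument $a$, also branch on an integer $k$ nearest to $a/\pi$. This gives $O(K)$ cases. Fix one of them.

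Introduce a variable for each intermediate result. For the $j$th transcendental operation, with argument $a$ and result $f$, add variables $w_j,z_j$, the equation $z_j=\varphi_j(w_j)$, and the following equations.

| Operation | $\varphi_j(t)$ | Equations |
|---|---|---|
| $f=\sin a$ | $\arctan t$ | $a=k\pi+2z_j,\quad(1+w_j^2)f=(-1)^k\,2w_j$ |
| $f=\cos a$ | $\arctan t$ | $a=k\pi+2z_j,\quad(1+w_j^2)f=(-1)^k(1-w_j^2)$ |
| $f=\ln a$ | $\ln(1+t^2)$ | $Ea=1+w_j^2,\quad f=z_j-\ln E$ |
| $f=\exp a$ | $\ln(1+t^2)$ | $Ef=1+w_j^2,\quad a=z_j-\ln E$ |

The other operations and the constraints $g_i=0$ are polynomial equations, with $fa=1$ for a reciprocal. Give each inequality of $X_y$ a squared slack.

By Assumption A, every feasible point belonging to this case lifts to a solution of norm at most an integer $R=E^{O(1)}$. With one more slack, impose $|w|^2=R^2$, where $w\in\mathbb R^d$ collects all variables. Write the polynomial equations as $e_1=\dots=e_q=0$, and let $\omega$ be the variable that represents $g_0$.

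*Stability.* Suppose that $|w|\le2R$ and that all $|e_i(w)|$ and $|z_j-\varphi_j(w_j)|$ are at most $\theta$. We claim that, for $\theta$ below a suitable negative power of $E$,

$$|g_i(\hat x(w),y)|\le E^{O(1)}\theta\quad(i\ge1),\qquad|g_0(\hat x(w),y)-\omega|\le E^{O(1)}\theta,\tag{2.2}$$

with exponents independent of $\theta$.

The error bound of Hoffman (1952) and Cramer's rule give $|x-\hat x(w)|\le E^{O(1)}\theta$. For a sine, cosine, or logarithm, the table shows that $f$ is within $4\theta$ of the function value at $a$. For an exponential it gives $|a-\ln f|\le4\theta$, and hence $|f-e^a|\le16R\theta$. For a reciprocal the error is $\theta/|a|$ at most. Each operation is $E^{O(1)}$-Lipschitz within $1/(2E)$ of the true values of its arguments at $(\hat x(w),y)$. Induction along the graph therefore proves (2.2).

Fix $\theta=E^{-O(1)}$ so that $\theta\le1/(16R)$, $(4q+2)\theta\le\epsilon/8$, and the bounds in (2.2) are at most $\epsilon/8$.

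*The systems.* Round the constants $k\pi$ and $\ln E$ to obtain rational polynomials $\tilde e_i$ with $|\tilde e_i-e_i|\le\theta^2$. Put

$$H=\omega+\theta^{-3}\sum_{i=1}^q\tilde e_i^{\,2}.$$

Let $w^\circ$ collect the variables other than the $z_j$. The first $r$ components of $G$ are $z_j-\varphi_j(w_j)$. There is one further component for each variable in $w^\circ$. For $w_j$ with $j\le r$ it is $\partial H/\partial w_j+\varphi_j'(w_j)\,\partial H/\partial z_j$, and for any other variable it is the partial derivative of $H$.

If $b^\circ$ denotes the last $d-r$ components of $b$, then the solutions of $G=b$ are the stationary points of

$$H-b^\circ\cdot w^\circ\quad\text{on the manifold}\quad z_j=\varphi_j(w_j)+b_j\quad(j\le r).\tag{2.3}$$

Choose a sufficiently high constant power $E'$ of $E$, at least $2R$ and at least the height of $G$. We take the systems $G-b$ for all $b\in\mathcal B(E')$.

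*Correctness.* Suppose that this case contains a global minimizer, and let $b$ be safe for $(G,E')$. Lift the minimizer and increase each $z_j$ by $b_j$. For large $E'$, the resulting point has $|\tilde e_i|\le2\theta^2$, and $2R|b|\le\theta$. The infimum in (2.3) is thus at most $g^*+(4q+1)\theta\le R+1$.

For $|w|\ge2R$, the function in (2.3) is at least $\frac9{16}|w|^4-2|w|>R+1$. It therefore has a minimizer $w^b$ with $|w^b|<2R$, and $H(w^b)\le g^*+(4q+2)\theta$. At this point,

$$\omega\le g^*+\epsilon/8,\qquad \tilde e_i^{\,2}\le4R\theta^3\le\theta^2/4.$$

Hence (2.2) applies and gives $|g_i|\le\epsilon/8$ and $g_0\le g^*+\epsilon/4$ at $(\hat x(w^b),y)$.

Since $b$ is safe, $w^b$ is an $\bar E$-regular root of $G-b$ whenever $\bar E\ge(E')^{c_2}$. Projection is nonexpansive, and the $g_i$ are $E^{O(1)}$-Lipschitz on $X$. For a sufficiently high constant power $\bar E$, every point within $1/\bar E$ of $w^b$ thus satisfies (2.1). □

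## 3 Linear Envelopes along Curves

Let $G$ have order $r\ge1$ and height at most $E$. For a function $h$, let $G[h]$ be the system obtained by replacing $G_r$ with $h$. If $h\in\mathcal R$, then $G[h]$ has order $r-1$. In this section we use such systems to control $G_r$ along the curve defined by the other equations. The constants of Section 2.1 are taken for a format that covers all systems below.

### 3.1 The Curve and Its Scales

Choose a *branching variable* $t=w_i$. Define $\mathcal Dh=\det G[h]'$ and

$$J=\mathcal Dt,\qquad\Delta=\det G',\qquad A=J\,\mathcal D\Delta-\Delta\,\mathcal DJ,$$

$$Q=J\big(\Delta J^2\,\mathcal DA-A\,\mathcal D(\Delta J^2)\big),\qquad\rho=(4E^2-|w|^2)J^2\Delta^2 .$$

These five functions belong to $\mathcal R$.

The operator $\mathcal D$ differentiates along the vector of cofactors of the $r$th row of $G'$. This vector is orthogonal to $\nabla G_j$ for every $j\ne r$. Consider a curve on which these $G_j$ are constant and $J\Delta\ne0$. It is locally parametrized by $t$, and $dh/dt=\mathcal Dh/J$. With $\lambda=\ln|\Delta/J|$, differentiation gives

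$$\frac{dG_r}{dt}=\frac\Delta J,\qquad\lambda'=\frac A{\Delta J^2},\qquad\lambda''=\frac Q{\Delta^2J^6}.\tag{3.1}$$

Since $\Delta=\sum_i(\partial G_r/\partial w_i)\,\mathcal Dw_i$, each $E$-regular root has $|J|\ge E^{-O(1)}$ for some branching variable. Fix $\tau=E^{-O(1)}$ so that each $E$-regular root has $\rho\ge4\tau$ for some branching variable. We call such a variable *suitable* for that root.

On the compact set $\Omega=\{\rho\ge\tau\}$ we have $|w|<2E$, and $|J|$ and $|\Delta|$ lie between $E^{-O(1)}$ and $E^{O(1)}$. We can therefore choose a constant power $E_1\ge\max(8E,1/\tau)$ of $E$ with the following properties.

**S1** On $\Omega$, we have $|J|\ge1/E_1$, $\ 1/E_1\le|\Delta/J|\le E_1$, and $\Delta^2J^6\ge E^2/E_1$.

**S2** The systems $G[t]$, $G[\rho-\tau]$, and $G[Q]$ have height at most $E_1$.

**S3** If $t$ is suitable for an $E$-regular root $w^*$ and $b\in\mathcal B(E_1)$, then $G=b$ has a solution $w^b$ with $|w^b-w^*|\le E^{-c_3}/2$ and $\rho(w^b)\ge3\tau$.

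Property S3 follows from Lemma 2.1 at $v=w^*$.

For $b\in\mathcal B(E_1)$, put $\psi=G_r-b_r$ and

$$\Gamma=\{w:\ G_j(w)=b_j\ (j\ne r),\ \ \rho(w)\ge\tau+b_r\}.$$

Because $b_r\le\tau$, the point $w^b$ is a zero of $\psi$ on $\Gamma$.

The *slice at $s$* is the system $G_j=b_j$ $(j\ne r)$, $t=s$. It has order $r-1$ and Jacobian determinant $J$. By S1, the points of $\Gamma$ with $t=s$ are $E_1$-regular roots of the slice.

Set $E_2=E_1^{c_2}$. Choose a constant power $E_3\ge E_2$ of $E$ that bounds the heights of $G[\rho-\tau]-b$ and $G[Q]-b$, and put $\eta=1/E_3$. Applying Lemma 2.1 to $G[t]$ at $w^b$, with parameter $E_1$, we may take $E_3$ so large that the following holds.

**S4** If $|s-t(w^b)|\le20\eta$, then $\Gamma$ has a point with $t=s$ within $E^{-c_3}/4$ of $w^b$.

It will therefore suffice to locate the single number $t(w^b)$ to within $20\eta$. All breakpoints will be *grid points*, that is, multiples of $\eta$.

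### 3.2 Initial Breakpoints

A *special point* is a solution of $G[\rho-\tau]=b$ or $G[Q]=b$ with $|w|\le E_1$.

Compute $E_3$-lists for these two systems. Round the $t$-coordinates of the listed points to the grid, clip them to $[-2E,2E]$, and add $\pm2E$. We call the resulting numbers *anchors*. There are at most $2\nu+2$ of them.

Call $b$ *good* if it is safe for both $(G[\rho-\tau],E_1)$ and $(G[Q],E_1)$. By Lemma 2.2, a good $b$ exists. For the rest of this section, let $b$ be good, and let $\alpha<\beta$ be consecutive anchors with $\beta-\alpha>20\eta$. Define

$$I=(\alpha+2\eta,\beta-2\eta),\qquad I_0=[\alpha+4\eta,\beta-4\eta].$$

**Lemma 3.1** *(a) Over $I$, the set $\Gamma$ is a disjoint union of at most $\nu$ graphs of smooth functions of $t$, called sheets. On each sheet, $\psi$ is strictly monotone, and either $\lambda''>0$ throughout or $\lambda''\le E^{-2}$ throughout.*

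*(b) If $s\in I_0$ and $w$ solves the slice at $s$ with $|w|\le3E$, then*

$$|\rho(w)-\tau-b_r|>\gamma:=\eta E_2^{-2c_1}.$$

**Proof.** Since $b$ is good, every special point is $E_2$-regular and is matched in a list. Hence no special point has its $t$-coordinate in $I$.

(a) Over $I$, the points of $\Gamma$ satisfy $\rho>\tau+b_r$ and $J\ne0$. By the implicit function theorem, the projection to $I$ is a local diffeomorphism. It is proper because $\Gamma$ is compact. It is thus a finite covering of an interval, possibly empty, and splits into sheets. There are at most $\nu$ sheets, since their points are nonsingular roots of slices.

On a sheet, $\psi'=\Delta/J\ne0$, and $Q-b_r$ does not vanish. If $Q>b_r$, then $\lambda''>0$. If $Q<b_r\le1/E_1$, then (3.1) and S1 give $\lambda''\le E^{-2}$.

(b) Otherwise $|G[\rho-\tau](w)-b|\le\gamma$. By safety, the Jacobian determinant of this system at $w$ exceeds $1/E_2$ in absolute value. Lemma 2.1, with parameter $E_2$, then gives a special point within $\eta$ of $w$. Its $t$-coordinate lies in $I$, a contradiction. □

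### 3.3 Computation of the Envelope Error

Let $[l,u]\subseteq I_0$ have distinct grid points as endpoints. Put

$$\ell=u-l,\qquad\delta=\min(l-\alpha,\ \beta-u),\qquad\kappa=\frac{20\log E_1}{\delta}.$$

The slope of $\psi$ on a sheet may vary by a factor of $E_1^2$. The point of the next result is that only the logarithm of this factor enters the envelope error.

**Proposition 3.2** *Suppose that $2\kappa\ell\le1$. On each sheet, and for all $t\in[l-\eta,u+\eta]$,*

$$|\psi(t)-\psi(l)-\psi'(l)(t-l)|\le8\kappa\ell^2\,|\psi'(l)|.\tag{3.2}$$

**Proof.** By Lemma 3.1, one of the functions $f=\pm\lambda$ satisfies $f''\le E^{-2}$ on $I$. By S1, $|f|\le\ln E_1$. Let $h=\delta/8\le E$. Since $\delta\ge4\eta$, the points $t\pm h$ lie in $I$. Taylor's theorem gives

$$-2\ln E_1\le f(t\pm h)-f(t)\le\pm hf'(t)+\tfrac12 .$$

Hence $|\lambda'|\le(16\ln E_1+4)/\delta\le\kappa$ on $[l-\eta,u+\eta]$.

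Now write $\psi(t)-\psi(l)=\psi'(\xi)(t-l)$ with $\xi$ between $l$ and $t$. We have $|t-l|\le2\ell$, and so $|\lambda(\xi)-\lambda(l)|\le2\kappa\ell\le1$. Therefore

$$\left|\frac{\psi'(\xi)}{\psi'(l)}-1\right|=\left|e^{\lambda(\xi)-\lambda(l)}-1\right|\le4\kappa\ell,$$

which proves (3.2). □

## 4 A Nested Branch-and-Refine Method

We now search $I_0$ for zeros of $\psi$. Each breakpoint defines a slice, which is solved by a recursive call. The method never has to decide which points of two different slices lie on the same sheet.

### 4.1 Subproblems, Fathoming, and Breakpoint Selection

Let $\chi=\psi J/\Delta$. On a sheet, this is the Newton correction $\psi/\psi'$. Choose a last constant power $E_4\ge4E^{c_3}$ of $E$ that bounds the heights of all slices at grid points in $[-2E,2E]$ and is large enough for Lemma 4.1.

The *subproblem at a grid point $s$* consists of three steps.

1. Compute an $E_4$-list for the slice at $s$, and retain the points $v$ with $\rho(v)\ge\tau+b_r$.
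2. For each retained point, compute a value $\tilde\chi$ within $1/E_4$ of $\chi(v)$.
3. Let $\operatorname{cnt}(s)$ be the number of retained points with $\tilde\chi>0$.

**Lemma 4.1** *Let $b$ be good and $E_4$ sufficiently large. At each grid point of $I_0$, the retained points correspond one-to-one to the sheets, and each $\tilde\chi$ is within $\eta/(4E_1^2)$ of the value of $\chi$ on its sheet.*

*On each sheet, the indicator of $\tilde\chi>0$ is nondecreasing along the grid. If $\psi$ vanishes on the sheet at $t^*$, then this indicator is 0 for $s\le t^*-\eta/2$ and 1 for $s\ge t^*+\eta/2$.*

**Proof.** Let a listed point $v$ be matched with the root $w$. If $v$ is retained or $w\in\Gamma$, then both have norm at most $3E$. For large $E_4$ we then have $|\rho(v)-\rho(w)|\le\gamma$. By Lemma 3.1(b), $v$ is retained exactly when $w\in\Gamma$. The gradient of $\chi$ is bounded by $E^{O(1)}$ on an $E^{-O(1)}$-neighborhood of $\Omega$, with exponents independent of $E_4$. This gives the stated accuracy.

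On a sheet, $f=\operatorname{sign}(\psi')\psi$ increases with slope at least $1/E_1$. It has the sign of $\chi$, and $|\chi|\ge|f|/E_1$. The computed sign is therefore correct whenever $|f|>\eta/(4E_1)$, which proves the last claim.

If the indicator is 1 at $s$, then $f(s)\ge-\eta/(4E_1)$. At every later grid point $f\ge3\eta/(4E_1)$, so the indicator is again 1. □

We use one fathoming rule and two branching rules.

**F** Fathom $[l,u]$ if $\operatorname{cnt}(l)=\operatorname{cnt}(u)$.

**B1** Consider the points $\alpha+2^j\eta$ and $\beta-2^j\eta$ with $4\eta\le2^j\eta\le(\beta-\alpha)/2$. Split $[l,u]$ at a median of those that lie in its interior. If there are none, leave it unchanged.

**B2** If $\ell\le16\eta$, leave $[l,u]$ unchanged. Otherwise split it at a grid point nearest its midpoint. In addition, for each value $\tilde\chi$ computed at $l$, round the interval

$$[\,l-\tilde\chi-8\kappa\ell^2-3\eta,\ \ l-\tilde\chi+8\kappa\ell^2+3\eta\,]\tag{4.1}$$

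outward to the grid, and split at those of its endpoints that lie in $(l,u)$.

Rule B1 is a binary search over the exponents $j$, so its candidate points need not be listed. The interval (4.1) is, up to a rounding margin, the set where the envelope (3.2) allows a zero.

### 4.2 Statement of the Algorithm

**Procedure Roots$(G,E)$**

1. If $G$ has order zero, return the list of Lemma 2.4. Otherwise set $S=\emptyset$.
2. For each branching variable $t=w_i$ and each $b\in\mathcal B(E_1)$:
   - (a) Compute the anchors by two recursive calls.
   - (b) For each pair of consecutive anchors with $\beta-\alpha>20\eta$, start from $I_0$. Perform $T$ rounds of B1 and then $T$ rounds of B2. A round branches every surviving interval and then applies F. Abandon the pair if more than $\nu$ intervals survive a round.
   - (c) At each anchor, and at the left endpoint of each final surviving interval, compute an $E_4$-list for the slice. Add its points to $S$.
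3. Return the list extracted from $S$ by Lemma 2.3.

Here $T=\lceil c_4\log\log E\rceil$, where the constant $c_4$ is determined in the proof of Proposition 4.2.

**Algorithm 1 (nested branch-and-refine)**

1. Construct the systems of Proposition 2.5, and apply Roots to each with parameter $\bar E$.
2. For every returned point $v$, evaluate all $g_i(\hat x(v),y)$ to within $\epsilon/4$. Accept $(\hat x(v),y)$ if the computed values for $i\ge1$ have absolute value at most $\epsilon/2$.
3. Return an accepted point with the least computed objective value. If there is none, report that (P) is infeasible.

We count every call of Roots and every interval examined, at any depth of the recursion, as a *node*.

### 4.3 Convergence Proof

**Proposition 4.2** *If $G$ has order $r$ and height at most $E$, then Roots$(G,E)$ returns an $E$-list. It uses $O((\log\log E)^r)$ nodes and fast computations.*

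**Proof.** We argue by induction on $r$, for all formats at once. Lemma 2.4 is the case $r=0$. Let $r\ge1$.

*Work.* There are $O(1)$ choices of $t$, $b$, and the pair of anchors. In each round, at most $\nu$ intervals are branched, each into at most $2\nu+2$ children. This also holds when $b$ is not good, because of the abandonment rule. A call thus makes $O(\log\log E)$ fast computations and recursive calls, and $|S|=O(1)$.

Breakpoints are grid points in $[-2E,2E]$, so their bit lengths stay $O(\log E)$. Every recursive call therefore has order $r-1$, bounded format, and parameter $E^{O(1)}$. Since $\log\log E^{O(1)}=O(\log\log E)$, the bound follows.

*No root is lost.* Let $w^*$ be an $E$-regular root. Consider a suitable variable $t$ and a good $b$. Let $w^b$ be as in S3, and put $t^*=t(w^b)$. We claim that Step 2(c) uses a slice within $20\eta$ of $t^*$.

This is clear if $t^*$ is within $10\eta$ of an anchor. Otherwise $t^*\in(\alpha+10\eta,\beta-10\eta)$ for a pair that is searched. By Lemma 4.1, cnt is nondecreasing on the grid points of $I_0$ and takes values in $\{0,\dots,\nu\}$. The surviving intervals have disjoint interiors, so there are at most $\nu$ of them. The pair is not abandoned.

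On the sheet through $w^b$, the indicator changes from 0 to 1 across a single grid cell $Z=[s,s+\eta]\subset I_0$. This cell is at distance at most $\eta/2$ from $t^*$. The indicators of the other sheets are nondecreasing, so an interval containing $Z$ is never fathomed. We follow this interval $[l,u]$ through three stages.

*First stage.* Rule B1 has $O(\log E)$ candidate points. After $O(\log\log E)$ rounds, none is interior to $[l,u]$. Consecutive candidates satisfy $\ell\le2\delta$, and so

$$\kappa\ell\le40\log E_1 .$$

*Second stage.* Passing to a subinterval does not increase $\kappa$. As long as $\ell>16\eta$, the midpoint in B2 multiplies $\ell$ by at most $2/3$. After $O(\log\log E)$ rounds of B2, either $\ell\le16\eta$ or $32\kappa\ell\le1/2$.

*Third stage.* Suppose that $\ell>16\eta$ and $32\kappa\ell\le1/2$. Since $t^*\in[l-\eta,u+\eta]$, Proposition 3.2 gives

$$|t^*-l+\chi(l)|\le8\kappa\ell^2$$

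on the sheet through $w^b$. The interval (4.1) for this sheet therefore contains $Z$. The child containing $Z$ has length at most

$$16\kappa\ell^2+8\eta\le\max(32\kappa\ell^2,\ 16\eta).$$

Each round thus either achieves $\ell\le16\eta$ or replaces $32\kappa\ell$ by at most its square. Because $1/\kappa\le E$ and $1/\eta=E^{O(1)}$, we reach $\ell\le16\eta$ after $O(\log\log E)$ further rounds.

Choose $c_4$ to cover the three stages. The final left endpoint is then within $17\eta$ of $t^*$, which proves the claim. By S3, S4, and the choice of $E_4$, the set $S$ contains a point within

$$E^{-c_3}/2+E^{-c_3}/4+1/E_4\le E^{-c_3}$$

of $w^*$. Lemma 2.3 completes the proof. □

**Theorem 4.3** *Let (P) satisfy Assumption A, and let $0<\epsilon<1$. Algorithm 1 either returns an $\epsilon$-solution or correctly reports that (P) is infeasible. It uses at most*

$$C(N)\,K\,(\log B)^r\ \text{ nodes}\qquad\text{and}\qquad C(N)\,K\,B\,(\log B)^{r+c}\ \text{ bit operations},$$

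*where $C$ is a computable function and $c$ is an absolute constant. In particular, each fixed instance takes $O((\log\log(1/\epsilon))^r)$ nodes as $\epsilon\to0$.*

**Proof.** Every accepted point satisfies the bounds, integrality, and linear constraints, and has $|g_i|\le3\epsilon/4$ for $i\ge1$.

If (P) is feasible, Propositions 2.5 and 4.2 produce a point satisfying (2.1), and this point is accepted. A report of infeasibility is therefore correct. Objective values are computed to within $\epsilon/4$, so the returned point has value at most $g^*+\epsilon/2+2(\epsilon/4)=g^*+\epsilon$.

There are $O(K)$ initial calls, and $\log\bar E=O(B)$. Proposition 4.2 gives both bounds. □

### 4.4 Comparison with the Original Convergence Theorem

The algorithm of Leyffer et al. (2008) obtains its incumbents from nonlinear subproblems that are assumed to be solved exactly. Guaranteeing such incumbents is a separate difficulty; see Füllner et al. (2021). Algorithm 1 uses no nonlinear solver, and its rational output cannot in general satisfy nonlinear equations exactly. It does, however, approach an exact global minimizer at the same rate.

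**Corollary 4.4** *Fix an instance satisfying Assumption A, and run Algorithm 1 with tolerance $\epsilon'=\epsilon^{\lceil\log\log(1/\epsilon)\rceil}$. For all sufficiently small $\epsilon$, it uses $O((\log\log(1/\epsilon))^r)$ nodes and reports infeasibility exactly when (P) is infeasible. If (P) is feasible, its output is within $\epsilon$ of a global minimizer with the same integer part, and $|g_0-g^*|\le\epsilon$.*

**Proof.** The node count follows from $\log\log(1/\epsilon')=O(\log\log(1/\epsilon))$. Let $V$ be the compact set defined by the bounds, integrality, and linear constraints. If (P) is infeasible, then $V$ is empty or $\max_{i\ge1}|g_i|$ has a positive minimum on $V$. No point is then accepted for small $\epsilon$.

Otherwise $h=\max(0,g_0-g^*,|g_1|,\dots,|g_m|)$ is continuous and subanalytic on $V$, and its zeros are the global minimizers. By the Łojasiewicz inequality (Bierstone and Milman, 1988, Theorem 6.4), the distance to this set is at most $C_0h^a$ for some $C_0,a>0$. The output has $h\le\epsilon'$, and $C_0(\epsilon')^a=o(\epsilon)$. Since $g_0$ is Lipschitz, the claims follow. □

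The threshold on $\epsilon$ in this corollary depends on the instance, and we give no way to compute it. Theorem 4.3 has no such threshold.

For fixed $N$ and $K$, the bit complexity in Theorem 4.3 is optimal up to a power of $\log B$. Indeed, a rational $\epsilon$-solution of $x^2=2$ already has $\Omega(\log(1/\epsilon))$ bits.

Two limitations of the theorem are unavoidable. First, some restriction on the functions is needed: minimizing an arbitrary univariate function with bounded second derivative takes $\Omega(\epsilon^{-1/2})$ evaluations (Nemirovsky and Yudin, 1983). Second, $K$ cannot be replaced by a polynomial in $\log K$ unless P = NP. Solvability of $a_1y_1^2+a_2y_2=a_3$ in natural numbers is NP-complete (Manders and Adleman, 1978), and this is an instance of (P) with fixed $N$ and $\epsilon=1/2$.

## 5 Conclusion

For bounded problems built from elementary functions, we have replaced finite convergence by a node bound that is polynomial in $\log\log(1/\epsilon)$ for each instance, including degenerate ones. Example 1.1 shows that the original method can need a power of $1/\epsilon$ on the same class. The gain comes from branching along curves, fathoming by a count of signs, and choosing breakpoints from linear envelopes.

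The result concerns the dependence on accuracy. The constant $C(N)$ is very large, and we do not claim that the algorithm is practical. It remains open whether the exponent $r$ can be replaced by an absolute constant and whether $C(N)$ can be made singly exponential.

## A Proofs of the Auxiliary Lemmas

**Proof of Lemma 2.1** Choose a constant $a$ such that the first and second derivatives of $G$ have norm at most $E^a$ on $|w|\le3E$. By Cramer's rule, we may also assume that $\|G'(v)^{-1}\|\le E^a$. Set $c_1=2a+1$.

On the ball of radius $E^{-c_1}$ about $v$, the map $w\mapsto w-G'(v)^{-1}(G(w)-b)$ has derivative of norm at most $1/2$. It moves $v$ by at most $E^a|G(v)-b|\le E^{-c_1}/2$. It therefore has a unique fixed point $w$ in the ball, and $|w-v|\le2E^a|G(v)-b|$. This point is nonsingular because $\|\mathrm{Id}-G'(v)^{-1}G'(w)\|\le1/2$. □

**Proof of Lemma 2.2** Put $h=E^{-c_2/2}$, and let $U$ be the compact set of unsafe vectors. Each $b\in U$ has a witness $w$ with

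$$|w|\le E,\qquad|G(w)-b|\le h^2,\qquad|\det G'(w)|\le h^2.\tag{A.1}$$

Cover the ball by $E^{O(1)}h^{-d}$ cubes of diameter $h$. In each cube that contains a witness, fix one, say $w_0$. Let $\sigma_1,\dots,\sigma_d\le E^a$ be the singular values of $G'(w_0)$. By Taylor's theorem, all vectors $b$ with a witness in this cube lie in a rotated box with sides $2h(\sigma_i+2E^ah)$. Since $\prod_i\sigma_i\le h^2$, this box has volume at most $E^{O(1)}h^{d+1}$.

Hence $\operatorname{vol}U\le E^{O(1)}h$, with an exponent independent of $c_2$. Choose $c_2$ so that $U$ occupies at most one sixth of $[0,1/E]^d$.

The intersection of $U$ with a line parallel to a coordinate axis is a projection of a set defined by (A.1). By Khovanskii's theorem, it consists of at most $\nu$ intervals. On such a line, its relative length in $[0,1/E]$ and its fraction of the $M$ grid points differ by at most $\nu/M$.

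Replace the uniform distribution by the grid distribution one coordinate at a time. The unsafe fraction of $\mathcal B(E)$ is then at most $1/6+d\nu/M$. Take $M=6d\nu$. □

**Proof of Lemma 2.3** Retain $v\in S$ if $|v|\le2E$, if $|\det G'(v)|\ge1/(2E)$, and if $v$ passes an approximate residual test. The test accepts when $|G(v)|\le E^{-4c_1}/2$ and rejects when $|G(v)|>E^{-4c_1}$. For a sufficiently large constant $c_3$, every point within $E^{-c_3}$ of an $E$-regular root is retained.

By Lemma 2.1, each retained point is within $E^{-3c_1}$ of a nonsingular root, and no other root is within $E^{-c_1}$ of it. Since $E^{-c_1}>3E^{-3c_1}$, two retained points belong to the same root exactly when their distance is at most $2E^{-3c_1}$. Keep one point for each root. □

**Proof of Lemma 2.4** The denominators are positive, so we may pass to the polynomial numerators without changing the nonsingular roots. Regard their coefficients as a parameter vector $a$. By real quantifier elimination, the statement "$t$ is the $i$th coordinate of a nonsingular real root" is equivalent to a Boolean combination of sign conditions on integer polynomials $p_k(a,t)$. These polynomials depend only on the format and on $i$.

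For fixed $a$, the statement holds for finitely many $t$. Each such $t$ is a root of some $p_k(a,\cdot)$ that is not identically zero, since otherwise all signs would be constant near $t$.

These univariate polynomials have bounded degree and height $E^{O(1)}$. Approximate their roots to within $E^{-c_3}/d$, take real parts, and form all $d$-tuples. This gives $O(1)$ candidates by a fast computation, and Lemma 2.3 applies. □
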